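# THE GRADIENT COMPLEXITY OF LEARNING WITH GRADIENT-DOMINATED OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When losses are nonnegative and $L$-smooth and the empirical risk is almost surely $\beta$-gradient-dominated, accurate training generalizes at the rate known for strongly convex problems (Lei & Ying, 2021). We determine how many gradient evaluations learning requires under these assumptions, with no restriction on the dimension. Let $\kappa=L/\beta$, let $\phi$ and $\Delta$ bound the optimal and the initial population risk, let $\epsilon$ be the target excess risk, and put $m=\kappa\phi/\epsilon$. Suppose that $\kappa$ and $\Delta/(\phi+\epsilon)$ exceed a universal constant and that the sample size satisfies $n\ge\max\{4\kappa,32m\}$. Then, up to a factor $O(\log n)$, the minimax number of evaluations is
$$\kappa\log(\Delta/\epsilon)+m+\sqrt m\,\min\{m,\kappa\}.$$
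The lower bound covers all randomized algorithms, and it holds even if every convex combination of the losses is gradient-dominated. It shows that the best complexity of Lei & Ying for reaching their statistical rate is optimal up to logarithms. At low noise their complexities can be improved polynomially, and we attain the optimum by putting most of the training weight on one example.

## 1 INTRODUCTION

Gradient dominance, or the Polyak-Łojasiewicz (PL) condition, is a common substitute for strong convexity. Lei & Ying (2021) showed that it also controls generalization. If the empirical risk is PL and $\kappa\le n/4$, every empirical minimizer has expected excess risk $O(\kappa F^*/n)$, where $F^*$ is the optimal risk. They then counted the gradient evaluations with which standard optimizers reach this level. The best count, up to logarithms, is $n+\kappa\sqrt n$. For strongly convex losses, about $n$ evaluations suffice.

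The existing lower bounds do not show that this extra cost is necessary, for two reasons. First, they require only one fixed average of losses to be PL. The generalization argument needs the average to stay PL when the data are resampled, and this is far more restrictive: it makes almost every single loss PL (Lemma B.1). Second, they concern the training error. A learner may discard or reweight examples, and its target $\kappa F^*/n$ becomes easier as the losses become noisier. The assumption that gives generalization could therefore also make learning cheap.

We show that it does so at low noise, but not at the statistical rate. Our contributions are as follows.

1. We prove a lower bound of order $\kappa\log(\Delta/\epsilon)+m+\sqrt m\min\{m,\kappa\}$, for large enough $\kappa$ and $\Delta/(\phi+\epsilon)$. In the hard problems every convex combination of the losses is PL. Reaching the rate of Lei & Ying can thus require order $\kappa/\sqrt n$ passes over the data, which is order $\sqrt n$ when $\kappa\asymp n$.

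2. We give an algorithm that matches this bound up to $O(\log n)$ when $n\ge\max\{4\kappa,32m\}$. For $m\le\kappa$ it uses $\tilde O(\kappa+m^{3/2})$ evaluations, whereas the analysis of Lei & Ying gives at best $\tilde O(\kappa^{3/2})$.

## 2 RELATED WORK

**Generalization under the PL condition.** Charles & Papailiopoulos (2018) derived stability bounds from the PL condition for empirical risks, and Lei & Ying (2021) obtained the fast rate. Nikolakakis et al. (2023) observed that, with interpolation and $\kappa\le n/4$, the empirical minimizers have zero population risk. These works give upper bounds. Foster et al. (2019) compared sample and oracle complexity for a different task, finding stationary points of convex functions.

**Oracle complexity.** For one PL function, Yue et al. (2023) proved that deterministic methods need order $\kappa\log(\Delta/\epsilon)$ queries. For sums of $n$ functions with a PL average, PAGE uses $O((n+\kappa\sqrt n)\log(\Delta/\epsilon))$ evaluations (Li et al., 2021). Bai et al. (2024) nearly matched this for linear-span methods under mean-squared smoothness. Peng et al. (2026) obtained tight bounds for individually smooth components and randomized algorithms. Masiha et al. (2026) treated bounded-variance oracles. In all these lower bounds, only the objective is required to be PL. The difference shows in the answer: $\log(\Delta/\epsilon)$ multiplies $\kappa\sqrt n$ in the finite-sum bounds, but only $\kappa$ in ours.

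**Techniques.** We use monotone gates as in Carmon et al. (2020), geometric scaling as in Yue et al. (2023), and the idea of Arjevani et al. (2023) of placing noise only at the last active link of a chain. Spreading each hidden direction over all components is the principle of Peng et al. (2026). Our main new ingredient is a switch that makes such a chain PL under every weighting of the data. The upper bound combines a weighted form of the argument of Lei & Ying with PAGE and with a telescoping step in the spirit of online-to-batch conversion.

## 3 MAIN RESULTS

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from a distribution $\rho$ on $\mathcal Z$, and let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a measurable loss. Write
$$F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad F(w)=\mathbb E_zf(w;z),\qquad F^*=\inf F .$$
A differentiable function $G$ is **$\beta$-PL** if $G(w)-\inf G\le\|\nabla G(w)\|^2/(2\beta)$ for all $w$.

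**Assumption 1** (Smoothness). For every $z$, the gradient of $f(\cdot;z)$ is $L$-Lipschitz.

**Assumption 2** (Empirical PL Condition). With probability one, $F_S$ is $\beta$-PL.

Lei & Ying state the second assumption in expectation, but allow $w$ to depend on $S$ (see the text before their (B.6)). That version is equivalent to ours. Indeed, one can choose $w$ to violate the inequality when this is possible, and to minimize $F_S$ otherwise.

An algorithm $A$ sees the losses only through **evaluations** $(w,i)\mapsto(f(w;z_i),\nabla f(w;z_i))$. It may be randomized and adaptive, query any points, and know all the parameters below.

**Definition 1** (Gradient Complexity). Let $\mathcal P$ be the class of problems, in all dimensions, that satisfy Assumptions 1 and 2, $F^*\le\phi$ and $F(0)\le\Delta$. Let $Q$ be the infimum of the numbers $q$ for which some algorithm, on every problem in $\mathcal P$, makes at most $q$ evaluations in expectation and achieves $\mathbb EF(A(S))-F^*\le\epsilon$.

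Throughout, $c,C>0$ are universal constants, and
$$\kappa=L/\beta,\qquad m=\kappa\phi/\epsilon,\qquad \Gamma=m+\sqrt m\min\{m,\kappa\}.$$

**Theorem 1** (Main Theorem). *Let $\kappa\ge C$ and $\Delta\ge C(\phi+\epsilon)$.*

*(a) For every $n$,*
$$Q\ge c\big(\kappa\log(\Delta/\epsilon)+\Gamma\big).$$
*This remains true on the subclass in which $\mathcal Z$ is finite and every convex combination of the losses is $\beta$-PL, even if the algorithm may evaluate any $z\in\mathcal Z$ it chooses.*

*(b) If $n\ge\max\{4\kappa,32m\}$, then*
$$Q\le C\big(\kappa\log(\Delta/\epsilon)+(\kappa+\Gamma)\log n\big).$$

Part (a) is proved in Appendix A and part (b) in Appendix B.

**Remark 1** (The lower bound). A chain hidden across many examples can be followed only when their weights are nearly uniform. Under other weights its links may get stuck, which violates the PL condition. We add variables that record the weights and shrink the chain to a point when the weights are far from uniform. Lemma A.5 shows that this creates no spurious stationary points and preserves the order of the PL constant. The construction also keeps $F^*$ bounded independently of the length of the chain, as a bound in terms of $\phi$ requires.

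The upper bound is attained by the following method. Write $f_i=f(\cdot;z_i)$ and
$$G_k=\big(1-(k-1)t\big)f_1+t\sum_{i=2}^kf_i.\tag{3.1}$$

**Algorithm 1.** Set $t=\lfloor n/\max\{4\kappa,32m\}\rfloor/n$.

1. Run $\lceil\kappa\log(\Delta/\epsilon)\rceil$ steps of gradient descent on $f_1$, from the origin and with step size $1/L$.
2. If $160m\le\kappa$, draw $k$ uniformly from $\{1,\dots,\bar k\}$, where $\bar k=\max\{1,\lceil160m\rceil\}$. Otherwise set $k=\lceil1/t\rceil$.
3. Starting from the output of step 1, minimize $G_k$ to expected accuracy $\epsilon/(4\kappa)$ by the method of Lemma B.4.

**Remark 2** (The upper bound). At low noise, $z_1$ serves as an anchor and each other example receives weight only about $1/\kappa$. This weight is enough for generalization. The other examples then have total weight $O(m/\kappa)$, which lowers the variance-reduction cost from $\kappa\sqrt m$ to $m^{3/2}$.

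## 4 APPLICATIONS

Table 1 compares Theorem 1 with the bounds obtained by applying the theorem of Lei & Ying to a subsample of size $O(\kappa+m)$, granting Assumption 2 for that subsample.

| Range of $m$ | PL, with PAGE | **PL, optimal (Theorem 1)** | Strongly convex losses, with SVRG |
|---|---|---|---|
| $m\le\kappa^{2/3}$ | $\kappa^{3/2}$ | $\kappa$ | $\kappa$ |
| $\kappa^{2/3}\le m\le\kappa$ | $\kappa^{3/2}$ | $m^{3/2}$ | $\kappa$ |
| $\kappa\le m\le\kappa^2$ | $\kappa\sqrt m$ | $\kappa\sqrt m$ | $m$ |
| $m\ge\kappa^2$ | $m$ | $m$ | $m$ |

Table 1: Evaluations needed for excess risk $\epsilon$, without logarithmic factors. The second and fourth columns are upper bounds. The fourth uses Johnson & Zhang (2013).

### 4.1 THE STATISTICAL RATE

Taking $m=n/a$ in Theorem 1 gives the following.

**Corollary 2.** *Let $C\le\kappa\le n/4$, $\phi>0$ and $a\ge32$. Let $\epsilon=a\kappa\phi/n$ and $\Delta\ge C(\phi+\epsilon)$. For a constant $c_a>0$ depending only on $a$,*
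$$c_a(n+\kappa\sqrt n)\le Q\le C\big(\kappa\log(\Delta/\epsilon)+(n+\kappa\sqrt n)\log n\big).$$

The best complexity listed by Lei & Ying for this rate is $(n+\kappa\sqrt n)\log^4n$. It can therefore be improved only by logarithmic factors.

### 4.2 INTERPOLATION

Under interpolation, the complexities listed by Lei & Ying all involve $n$, $d$ or $\kappa^2$. None of these is needed.

**Corollary 3.** *Let Assumptions 1 and 2 hold with $\kappa\le n/4$, $F^*=0$ and $F(0)\le\Delta$, and let $\epsilon\le\Delta$. Gradient descent on one training example reaches expected risk $\epsilon$ in $\lceil\kappa\log(2\kappa\Delta/\epsilon)\rceil$ steps. If $\kappa\ge C$ and $\Delta\ge C\epsilon$, every algorithm needs $c\kappa\log(\Delta/\epsilon)$ evaluations in the worst case.*

## 5 CONCLUSIONS

The empirical PL condition gives the statistical rate of strong convexity. For $\kappa^{2/3}\ll m\ll\kappa^2$, however, it requires polynomially more gradient evaluations than SVRG needs on strongly convex losses. Our hard problems have dimension polynomial in $\kappa$, $m$ and $\log(\Delta/\epsilon)$. We leave open the factor $\log n$ and the case of fixed dimension. The lower bound applies to every weaker form of Assumption 2, but the upper bound uses its almost sure form.

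## A PROOF OF THEOREM 1(a)

In both appendices we use the self-bounding property of an $L$-smooth function $G$:
$$\|\nabla G(w)\|^2\le2L\big(G(w)-\inf G\big).\tag{A.1}$$

### A.1 A HIDDEN CHAIN

Fix a nonincreasing $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $\omega(v)=\chi(\|v\|^2)$. In every dimension, the first two derivatives of $\omega$ are bounded by $C$, and $\langle\nabla\omega(v),v\rangle\le0$. Define
$$D=1+\sup\|\nabla\omega\|,\qquad R=4D+6,\qquad T(v)=\omega(v/R)\,v.$$
Then $T(v)=v$ for $\|v\|\le R/2$, $T(v)=0$ for $\|v\|\ge R$, and $\|T(v)\|\le\min\{R,\|v\|\}$. The Jacobian $T'$ has norm at most $D$, and the second derivative of $T$ is bounded by $C$.

Let $M_0$ be such that $M^2e^{-M/32}\le1/4$ for all $M\ge M_0$. Take integers $M\ge M_0$ and $2\le N\le\sqrt M$, and set $\ell=M^{-1/2}$. The hidden parameter is $\theta=(\theta_1,\dots,\theta_N)$, where each $\theta_j\in\{\pm\ell\}^M$ is a unit vector. For $y=(y_1,\dots,y_N)\in(\mathbb R^M)^N$, put $g_0=1$ and
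$$g_j=\omega\big(2(y_j-\theta_j)\big),\qquad p_j=R+\tfrac12-g_{j-1}\big(R+\langle\theta_j,T(y_j)\rangle\big),\qquad H_j=\tfrac12\|y_j\|^2+p_j .$$
Each $p_j$ depends only on $y_{j-1}$ and $y_j$, and is bounded by $C$ together with its first two derivatives. Set $H_{N+1}=0$, and write $\nabla_j$ for the gradient in $y_j$.

We say that $y$ **solves** block $j$ if $\|y_j-\theta_j\|<1/4$; then $g_j=1$ near $y$. We say that $y$ **misses** block $j$ if $\|y_j-\theta_j\|>1/2$; then $g_j=0$ near $y$.

**Lemma A.1.** *Let $1\le j\le N$.*

*(a) $H_j\ge0$. If $j\ge2$ and $y$ misses block $j-1$, then $H_j(y)\ge1$.*

*(b) If $y$ solves blocks $1,\dots,j$, then near $y$ we have $H_j=\frac12\|y_j-\theta_j\|^2$ and $\nabla_jH_{j+1}=0$.*

*(c) If $j$ is the first unsolved block, then $\|\nabla_j(H_j+\alpha H_{j+1})(y)\|\ge1/8$ for all $\alpha\ge0$.*

*Proof.* Since $R+\langle\theta_j,T(y_j)\rangle\ge0$, we have $H_j\ge\frac12\|y_j\|^2+\frac12-\|y_j\|\ge0$. The rest of (a) and part (b) follow by substitution.

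For (c), put $e=y_j-\theta_j$. Since $g_{j-1}=1$,
$$\nabla_jH_j=e+\theta_j-T'(y_j)^\top\theta_j.$$
This equals $e$ if $\|y_j\|<R/2$. Otherwise $\|e\|\ge2(D+1)$, and $\nabla_jH_j$ differs from $e$ by at most $D+1$ in norm. In both cases $\langle\nabla_jH_j,e\rangle\ge\|e\|^2/2$. Moreover, $\nabla_jH_{j+1}$ is a nonpositive multiple of $\nabla_jg_j$, so $\langle\nabla_jH_{j+1},e\rangle\ge0$. The claim follows from $\|e\|\ge1/4$. ∎

**Lemma A.2.** *Consider losses $f_\theta$ indexed by $\theta$, with $\rho$ independent of $\theta$. Assign to each $w$ a probe $v(w)\in(\mathbb R^M)^N$ and to each $z$ a set $I(z)\subseteq[M]$, both independent of $\theta$. Suppose that, for each $j$, whenever $v(w)$ misses all blocks $k\ge j$, the evaluation at $(w,z)$ is given by a fixed map*
$$\mathcal O_j\big(w,z,\theta_1,\dots,\theta_{j-1},(\theta_{j,i})_{i\in I(z)}\big).$$
*Let $1\le J\le N$ and $1\le\tau\le M$ be integers with $(\tau-1)|I(z)|\le M/4$ for all $z$. Suppose an algorithm makes at most $J\tau/2$ evaluations in expectation for every $\theta$. Then, for some $\theta$, with probability at least $1/4$ the probe of its output misses all blocks $k\ge J$.*

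*Proof.* Draw $\theta$ uniformly. Fix the sample and the algorithm's random seed, which are independent of $\theta$. Treat the output as one final query. Split the first $J\tau$ queries into $J$ phases of length $\tau$, and simulate the algorithm by answering the queries of phase $j$ with $\mathcal O_j$.

A simulated query in phase $j$ is determined by $\theta_1,\dots,\theta_{j-1}$ and at most $M/4$ adaptively chosen coordinates of $\theta_j$. Given these, every block $k\ge j$ has at least $3M/4$ coordinates that are still independent and uniform. Let $v$ be the probe of the query. Each coordinate with $v_{k,i}\theta_{k,i}\le0$ contributes at least $1/M$ to $\|v_k-\theta_k\|^2$. So $v$ misses block $k$ unless there are at most $M/4$ such coordinates. By Hoeffding's inequality, this exception has probability at most $e^{-M/32}$.

There are at most $J\tau N\le M^2$ pairs of a query and a block. Hence, with probability at least $3/4$, every query of every phase $j$ misses all blocks $k\ge j$. On this event, by induction, the simulated run agrees with the real run. By Markov's inequality, the real run makes fewer than $J\tau$ evaluations with probability at least $1/2$. Both events occur with probability at least $1/4$, and then the output is among the first $J\tau$ queries. Averaging over $\theta$ completes the proof. ∎

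### A.2 A CHAIN THAT IS PL UNDER EVERY WEIGHTING

Let $p=\sum_jp_j$ and $H=\sum_jH_j=\frac12\|y\|^2+p$. Call $\varphi\in C^2((\mathbb R^M)^N)$ **$\Lambda$-regular** if
$$|\varphi|\le\Lambda N,\qquad\|\nabla\varphi\|\le\Lambda\sqrt N,\qquad\|\nabla^2\varphi\|\le\Lambda,$$
and $\nabla_j\varphi(y)=0$ whenever $\|y_j\|>R$. The function $p$ is $C$-regular.

With $\odot$ denoting the entrywise product, define
$$\sigma_j=\sum_{k=j}^Ng_k,\qquad\pi_j=g_{j-1}\chi(\sigma_j),\qquad\psi(y)=\sqrt M\sum_{j=1}^N\pi_j\,\theta_j\odot T(y_j)\in\mathbb R^M .$$
If $y$ solves all blocks, then $\psi=0$ near $y$.

**Lemma A.3.** *For a universal $C_1\ge1$ and every $\zeta\in\mathbb R^M$, the function $\langle\zeta,\psi\rangle$ and its first two derivatives are bounded by $C_1\|\zeta\|$. In particular, it is $C_1\|\zeta\|$-regular.*

*Proof.* Let $\|\zeta\|=1$, so that $\sqrt M\theta_j\odot\zeta$ is a unit vector. Write
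$$\langle\zeta,\psi\rangle=\sum_jg_{j-1}e_j,\qquad e_j=\chi(\sigma_j)\langle\sqrt M\theta_j\odot\zeta,T(y_j)\rangle.$$
By (A.1), $\|\nabla g_k\|^2\le Cg_k$. Since distinct $g_k$ depend on distinct blocks, $\|\nabla\sigma_j\|^2\le C\sigma_j$ and $\|\nabla^2\sigma_j\|\le C$.

Fix $y$ and let $\mathcal J=\{j:\sigma_j(y)<1\}$. At $y$, the function $e_j$ and its first two derivatives vanish if $j\notin\mathcal J$, and are bounded by $C$ if $j\in\mathcal J$. The set $\mathcal J$ is a final segment of $[N]$. If it starts at $j_0$, then
$$\sum_{j\in\mathcal J}g_{j-1}\le g_{j_0-1}+\sigma_{j_0}\le2 .$$
For a unit direction $\xi=(\xi_1,\dots,\xi_N)$, we have $|\partial_\xi g_k|\le C\sqrt{g_k}\,\|\xi_k\|$ and $|\partial^2_\xi g_k|\le C\|\xi_k\|^2$. By the Cauchy-Schwarz inequality,
$$\sum_{j\in\mathcal J}\big(g_{j-1}+|\partial_\xi g_{j-1}|+|\partial_\xi^2g_{j-1}|\big)\le C .$$
The product rule now gives the bounds. Finally, $g_j$ and $T(y_j)$ both vanish when $\|y_j\|>R$. ∎

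We now introduce the switch. Let $u=(1/M,\dots,1/M)$, so that $\|u\|=\ell$, and let $\lambda=\ell/N$. Let $K\ge1$ be a universal constant, fixed in Lemma A.5. For $\nu,x\in\mathbb R^M$ put
$$x^\nu=K\nu/\lambda,\qquad s(x)=\omega\big((x-x^u)/N\big).$$
Then $\|\nabla s\|\le C/N$ and $\|\nabla^2s\|\le C/N^2$. For a regular $\varphi$, define
$$\varphi^\sharp(x,y)=\begin{cases}s(x)^2\,\varphi\big(y/s(x)\big)&\text{if }s(x)>0,\\0&\text{if }s(x)=0.\end{cases}$$

**Lemma A.4.** *If $\varphi$ is $\Lambda$-regular, then $\varphi^\sharp$ is $C\Lambda$-smooth and $\|\nabla_x\varphi^\sharp\|\le C\Lambda s$. Moreover, $\nabla_y\varphi^\sharp=s\nabla\varphi(y/s)$ where $s>0$, and $\nabla\varphi^\sharp=0$ where $s=0$. The constants do not depend on $K$.*

*Proof.* For $s>0$, let $\Pi(s,y)=s^2\varphi(v)$ with $v=y/s$. Obtain $\bar v$ from $v$ by setting all blocks of norm greater than $R$ to zero. Then $\|\bar v\|\le R\sqrt N$. By regularity, the discarded blocks do not affect products with $\nabla\varphi(v)$ or $\nabla^2\varphi(v)$. Therefore $\nabla_y\Pi=s\nabla\varphi$, $\nabla_y^2\Pi=\nabla^2\varphi$, and
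$$\partial_s\Pi=s\big(2\varphi-\langle\nabla\varphi,\bar v\rangle\big),\qquad\partial_s\nabla_y\Pi=\nabla\varphi-\nabla^2\varphi\,\bar v,$$
$$\partial_s^2\Pi=2\varphi-2\langle\nabla\varphi,\bar v\rangle+\langle\bar v,\nabla^2\varphi\,\bar v\rangle .$$
These three quantities are bounded by $C\Lambda Ns$, $C\Lambda\sqrt N$ and $C\Lambda N$, respectively. The chain rule gives $\|\nabla_x\varphi^\sharp\|\le C\Lambda s$ and $\|\nabla^2\varphi^\sharp\|\le C\Lambda$ on the open convex set $\{s>0\}$.

On this set we also have $|\varphi^\sharp|\le\Lambda Ns^2$ and $\|\nabla\varphi^\sharp\|\le C\Lambda\sqrt N\,s$. Since $s$ is Lipschitz, the extension by zero is $C^1$, with zero gradient where $s=0$. Its gradient is therefore $C\Lambda$-Lipschitz everywhere. ∎

For $\nu\in\mathbb R^M$ and $w=(x,y)$, define
$$q_\nu=\ell p-\langle\nu-u,\psi\rangle,\qquad\Phi_\nu(w)=\frac\lambda2\|x-x^\nu\|^2+\frac\ell2\|y\|^2+q_\nu^\sharp(x,y).$$

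**Lemma A.5.** *There is a universal $K$ such that, for every $\nu\in\mathbb R^M$, the function $\Phi_\nu$ is $(\lambda/C)$-PL and has minimum $0$.*

*Proof.* Let $\delta=\|\nu-u\|/\ell$. Then $q_\nu$ is $C\ell(1+\delta)$-regular. By Lemma A.4,
$$|q_\nu^\sharp|\le C\ell(1+\delta)Ns^2,\qquad\|\nabla_yq_\nu^\sharp\|\le C\ell(1+\delta)\sqrt N\,s,\qquad\|\nabla_xq_\nu^\sharp\|\le C_2\ell(1+\delta)s,\tag{A.2}$$
with constants independent of $K$. Set $\delta_0=1/(16C_1)$ and $K=(C_2+2)(1+1/\delta_0)$.

Fix $w$ and let $\gamma=\|\nabla\Phi_\nu(w)\|$. We claim that
$$|\Phi_\nu(w)|\le C\gamma^2/\lambda.\tag{A.3}$$
This suffices. Indeed, $\Phi_\nu$ is coercive, and (A.3) at a minimizer shows that its minimum is $0$.

*Case 1: $s>0$ and $y/s$ solves all blocks.* By Lemma A.1(b), near $w$,
$$\Phi_\nu=\frac\lambda2\|x-x^\nu\|^2+\frac\ell2\|y-s(x)\theta\|^2 .$$
The gradient in $y$ gives $\ell\|y-s\theta\|\le\gamma$. Since $\|\theta\|=\sqrt N$, the gradient in $x$ gives
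$$\lambda\|x-x^\nu\|\le\gamma+\gamma\sqrt N\|\nabla s\|\le C\gamma.$$
As $\lambda\le\ell$, (A.3) follows.

*Case 2: all other points.* We first show that
$$\ell(1+\delta)s\le32\gamma.\tag{A.4}$$
This is trivial if $s=0$, so let $s>0$. Then $y/s$ has an unsolved block. If $\delta\le\delta_0$, Lemmas A.1(c) and A.3 give
$$\gamma\ge\|\nabla_y\Phi_\nu\|=s\,\big\|\nabla\big(\ell H-\langle\nu-u,\psi\rangle\big)(y/s)\big\|\ge s\ell\Big(\frac18-C_1\delta\Big)\ge\frac{s\ell}{16}.$$
If $\delta>\delta_0$, we use $\|x-x^u\|<N$ and $\|x^\nu-x^u\|=KN\delta$. By (A.2) and the choice of $K$,
$$\gamma\ge\|\nabla_x\Phi_\nu\|\ge\ell\big(K\delta-1-C_2(1+\delta)\big)\ge\ell(1+\delta).$$
This proves (A.4). Inserting it into (A.2) yields
$$|q_\nu^\sharp|\le CN\gamma^2/\ell,\qquad\ell\|y\|\le C\sqrt N\gamma,\qquad\lambda\|x-x^\nu\|\le C\gamma .$$
Since $N/\ell=1/\lambda$, (A.3) follows. ∎

### A.3 THE MAIN FAMILY

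Let $h$ be the one-sided Huber function: $h(t)=0$ for $t\le0$, $h(t)=t^2/2$ on $[0,1]$, and $h(t)=t-1/2$ for $t\ge1$. It is convex, $1$-Lipschitz and $1$-smooth. Let $\rho$ be uniform on $\mathcal Z=[M]$, and define
$$B(w)=\frac\lambda2\|x\|^2+\frac\ell2\|y\|^2+q_0^\sharp(w),\qquad\Psi_i(w)=Kx_i+\psi_i^\sharp(w),$$
$$f(w;i)=B(w)+h\big(K^2+1-\Psi_i(w)\big).$$
Here $q_0$ is $q_\nu$ at $\nu=0$. Explicitly,
$$q_0=\ell\sum_{j=1}^N\Big[R(1-g_{j-1})+\tfrac12-(g_{j-1}-\pi_j)\langle\theta_j,T(y_j)\rangle\Big].\tag{A.5}$$
For every $\nu$, the definitions give
$$B-\sum_i\nu_i\Psi_i=\Phi_\nu-\frac\lambda2\|x^\nu\|^2.\tag{A.6}$$

**Proposition A.6.**

*(a) The losses are nonnegative and $C$-smooth. Every convex combination of them is $(\lambda/C)$-PL.*

*(b) For all $i$, $f(0;i)=K^2+\frac12$. There is $w^*$ with $f(w^*;i)=F^*$ for all $i$, and $F^*$ does not depend on $\theta$.*

*(c) Suppose an algorithm makes at most $NM/16$ evaluations in expectation for every $\theta$. Then, for some $\theta$, its output satisfies $F(w)-F^*\ge N\ell/8$ with probability at least $1/4$.*

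*Proof.* (a) We have $0\le g_{j-1}-\pi_j\le1$ and $|\langle\theta_j,T(y_j)\rangle|\le\|y_j\|$. So (A.5) gives $\frac\ell2\|y\|^2+q_0(y)\ge0$, and hence $B\ge0$. By Lemmas A.3 and A.4, $B$ is $C$-smooth and each $\Psi_i$ is $C$-smooth and $C$-Lipschitz. Thus $f(\cdot;i)$ is $C$-smooth.

Let $F_\mu=\sum_i\mu_if(\cdot;i)$ for a probability vector $\mu$. Fix $w$ and set $\nu_i=\mu_ih'(K^2+1-\Psi_i(w))$. By (A.6), $\nabla F_\mu(w)=\nabla\Phi_\nu(w)$. By convexity of $h$ and Lemma A.5, for all $w'$,
$$F_\mu(w)-F_\mu(w')\le\Phi_\nu(w)-\Phi_\nu(w')\le C\|\nabla F_\mu(w)\|^2/\lambda .$$

(b) Since $\|x^u\|=KN$, we have $s(0)=0$. This gives the value at the origin.

Let $w^*=(x^u,\theta)$. Then $\Phi_u(w^*)=0$, and $\Psi_i(w^*)=K^2N\ell\le K^2$ for all $i$. We have $h(t)\ge t-\frac12$, with equality for $t\ge1$. So (A.6) gives
$$F(w)\ge K^2+\tfrac12-\tfrac\lambda2\|x^u\|^2+\Phi_u(w),$$
with equality at $w^*$. This proves (b), and it also shows that
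$$F(w)-F^*\ge\Phi_u(w).\tag{A.7}$$

(c) Use the probe $v(w)=y/s(x)$ if $s(x)>0$, and $v(w)=0$ otherwise. Let $I(i)=\{i\}$. If $s(x)=0$, the evaluation does not depend on $\theta$.

Suppose $s(x)>0$ and the probe misses all blocks $k\ge j$. Near the probe we have $\pi_j=g_{j-1}$, and $\pi_k=g_{k-1}=0$ for $k>j$. The $\pi_k$ with $k<j$ depend only on $\theta_1,\dots,\theta_{j-1}$. By (A.5), $q_0$ then depends only on $\theta_1,\dots,\theta_{j-1}$, while $\psi_i$ depends only on these and on $\theta_{j,i}$.

Lemma A.2 therefore applies with $\tau=\lceil M/4\rceil$ and $J=\lceil N/2\rceil$. Consider an output whose probe misses all blocks $k\ge J$. If $\|x-x^u\|\ge N/2$, then $H\ge0$ gives $\Phi_u\ge\lambda N^2/8=N\ell/8$. Otherwise $s=1$, and Lemma A.1(a) gives
$$\Phi_u\ge\ell H(y)\ge\ell(N-J)\ge N\ell/3.$$
Now apply (A.7). ∎

### A.4 THREE FURTHER FAMILIES

**The amplified family.** Take $M=N^2$ and $a\ge1$. Replace each loss in Proposition A.6 by
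$$\tilde f=\Theta(f),\qquad\Theta(t)=t+a\,h(t-F^*).$$
The map $\Theta$ is convex and independent of $\theta$, and $1\le\Theta'\le1+a$. Its derivative is $a$-Lipschitz and is constant on $[F^*+1,\infty)$. Where $f\le F^*+1\le C$, (A.1) gives $\|\nabla f\|\le C$. Hence $\tilde f$ is $Ca$-smooth.

The PL constant $\beta'=\lambda/C$ is preserved. Given $\mu$ and $w$, put $\nu_i=\mu_i\Theta'(f(w;i))$ and $\bar\nu=\sum_i\nu_i\ge1$. By convexity of $\Theta$ and the PL inequality for $F_{\nu/\bar\nu}$,
$$\tilde F_\mu(w)-\tilde F_\mu(w')\le\sum_i\nu_i\big(f(w;i)-f(w';i)\big)\le\frac{\|\nabla\tilde F_\mu(w)\|^2}{2\beta'\bar\nu}.$$

By Jensen's inequality, $\tilde F\ge\Theta(F)$. Together with Proposition A.6(b), this gives $\tilde F^*=F^*$. Also $\tilde F(0)\le Ca$. An evaluation of $\tilde f$ can be computed from one of $f$. So with at most $N^3/16$ evaluations in expectation, the expected excess risk is at least $a\,h(1/8)/4=a/512$ for some $\theta$.

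**The noiseless family.** Take integers $P,J\ge1$, and set $N=J+P$ and $M=\max\{M_0,N^2\}$. Let $r_k=e^{-k/P}$. There is a single loss,
$$F(y)=\sum_{k=1}^Nr_k^2H_k(v),\qquad v_k=y_k/r_k .$$
It is nonnegative and $C$-smooth, with $F^*=0$ and $F(0)\le CP$.

Let $j$ be the first block that $v$ does not solve, with $j=N+1$ if there is none. For $k<j$, Lemma A.1(b) gives $r_k^2H_k=\frac12\|\nabla_kF\|^2$. For $k\ge j$, we have $\|y_k\|\le\|\nabla_kF\|+Cr_k$, and hence $r_k^2H_k\le\|\nabla_kF\|^2+Cr_k^2$. If $j\le N$, then $\sum_{k\ge j}r_k^2\le2Pr_j^2$, and Lemma A.1(c) gives $r_j\le8\|\nabla F\|$. Summing over $k$ shows that $F\le CP\|\nabla F\|^2$.

Apply Lemma A.2 with probe $v$, $I=[M]$ and $\tau=1$. By Lemma A.1(a), with at most $J/2$ evaluations in expectation, the expected risk is at least $\frac14Pe^{-2-2J/P}$ for some $\theta$.

**The quadratic family.** Take $M\ge\kappa\ge2$, let $\rho$ be uniform on $[M]$, and for $\theta\in\{\pm1\}^M$ let
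$$f(w;i)=\|w\|^2/\kappa+\tfrac12(w_i-\theta_i)^2 .$$
These losses are $(2/\kappa)$-strongly convex and $(1+2/\kappa)$-smooth, and $F(0)=1/2$. With $b=1+2M/\kappa$,
$$F(w)-F^*=\frac b{2M}\|w-\theta/b\|^2 .$$
Draw $\theta$ uniformly. With at most $M/2$ evaluations in expectation, at least $M/2$ indices are never evaluated, on average. Their signs remain uniform given the transcript. So the expected excess risk is at least $1/(4b)\ge\kappa/(12M)$.

### A.5 CHOICE OF PARAMETERS

For each family, let $\epsilon'$ be half of the lower bound on the expected excess risk. For a universal $C_*\ge1$, we have proved the following.

| Family | Condition number at most | $F^*/\epsilon'$ at most | $F(0)/\epsilon'$ at most | Evaluations |
|---|---|---|---|---|
| Noiseless | $C_*P$ | $0$ | $C_*e^{2J/P}$ | $J/2$ |
| Amplified | $C_*aN^2$ | $C_*/a$ | $C_*$ | $N^3/16$ |
| Main | $C_*N\sqrt M$ | $C_*\sqrt M/N$ | $C_*\sqrt M/N$ | $NM/16$ |
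| Quadratic | $\kappa$ | $12M/\kappa$ | $12M/\kappa$ | $M/2$ |

Multiply the losses by $\epsilon/\epsilon'$, and rescale $w$ to make the smoothness constant $L$. The family then lies in $\mathcal P$, with all convex combinations $\beta$-PL, provided that:

- its condition number is at most $\kappa$;
- $F^*/\epsilon'\le m/\kappa$;
- $F(0)/\epsilon'\le\Delta/\epsilon$.

By hypothesis, $\Delta/\epsilon\ge C(1+m/\kappa)$. The following choices meet the three conditions when the constant $C$ in Theorem 1 is large enough.

1. Use the noiseless family with $P=\lfloor\kappa/C_*\rfloor$ and $J=\lfloor\frac P2\log\frac\Delta{C_*\epsilon}\rfloor$. This gives $Q\ge c\kappa\log(\Delta/\epsilon)$. It also gives $Q\ge c\Gamma$ when $m$ is below any fixed constant $m_0$.

2. For $m_0\le m\le8C_*\kappa$, use the amplified family with $a=8C_*\kappa/m$ and $N=\lfloor\sqrt m/(3C_*)\rfloor$. We choose $m_0$ so that $N^2\ge M_0$. This gives $Q\ge cm^{3/2}$.

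3. For $8C_*\kappa\le m\le\kappa^2/4$, use the main family with $N=\lceil\kappa/\sqrt m\rceil$ and $\sqrt M=\lfloor\sqrt m/(2C_*)\rfloor$. Here $2\le N\le2\kappa/\sqrt m\le\sqrt m/(4C_*)\le\sqrt M$. This gives $Q\ge c\kappa\sqrt m$.

4. For $m\ge\kappa^2/4$, use the quadratic family with $M=\lfloor m/12\rfloor$. This gives $Q\ge cm$.

In each range, the bound obtained is at least $c\Gamma$. None of the arguments restricts which $z$ is evaluated. This proves Theorem 1(a). ∎

## B PROOF OF THEOREM 1(b) AND COROLLARY 3

We use two standard facts about an $L$-smooth, $\beta$-PL function $G$ (Karimi et al., 2016). A gradient step of size $1/L$ contracts $G-\inf G$ by the factor $1-1/\kappa$; in particular, the iterates converge to a minimizer. Also,
$$G(w)-\min G\ge\frac\beta2\|w-\hat w\|^2,$$
where $\hat w$ is a nearest minimizer, which we choose measurably. Smoothness of $F$ and (A.1) then give
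$$F(w)-F^*\le2\big(F(\hat w)-F^*\big)+L\|w-\hat w\|^2\le2\big(F(\hat w)-F^*\big)+2\kappa\big(G(w)-\min G\big).\tag{B.1}$$

**Lemma B.1.** *Under Assumptions 1 and 2, there is a set $\mathcal Z_0$ of probability one such that $F_S$ is $\beta$-PL for every $S\in\mathcal Z_0^n$, with repetitions allowed.*

*Proof.* Let $\iota(z)\in\mathbb R^{\mathbb N}$ list the values and gradients of $f(\cdot;z)$ at all rational points. Since $\mathbb R^{\mathbb N}$ is second countable, the support $\Sigma$ of the law of $\iota(z)$ has probability one. By continuity, $F_S$ is $\beta$-PL exactly when
$$F_S(w)-F_S(w')\le\|\nabla F_S(w)\|^2/(2\beta)\quad\text{for all rational }w,w'.$$
These inequalities define a closed set of tuples $(\iota(z_1),\dots,\iota(z_n))$. This set has full product measure, so it contains $\Sigma^n$. Take $\mathcal Z_0=\iota^{-1}(\Sigma)$. ∎

Call a convex combination of losses from $\mathcal Z_0$ **admissible** if its weights are multiples of $1/n$. By Lemma B.1, it is $\beta$-PL. The next lemma is a weighted form of the key step of Lei & Ying (2021, (B.5)–(B.7)).

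**Lemma B.2.** *Let $G$ and $G'=G+\alpha\big(f(\cdot;z)-f(\cdot;z')\big)$ be admissible, with $\alpha\ge0$. For every minimizer $\hat w$ of $G$,*
$$\min G'-\min G\ge\alpha(1-2\kappa\alpha)f(\hat w;z)-\alpha(1+2\kappa\alpha)f(\hat w;z').$$

*Proof.* Since $\nabla G(\hat w)=0$, (A.1) gives $\|\nabla G'(\hat w)\|^2\le4L\alpha^2\big(f(\hat w;z)+f(\hat w;z')\big)$. Substitute this into $\min G'\ge G'(\hat w)-\|\nabla G'(\hat w)\|^2/(2\beta)$. ∎

**Lemma B.3.** *Let $0<t\le1/(4\kappa)$ be a multiple of $1/n$. Let $\hat w_k$ be any minimizer of the function $G_k$ in (3.1), chosen using $z_1,\dots,z_k$ and independent randomness.*

*(a) If $k=\lceil1/t\rceil$, then $\mathbb EF(\hat w_k)\le(1+8\kappa t)F^*$.*

*(b) If $t\ge1/(8\kappa)$ and $1\le\bar k\le2\kappa$, then $\bar k^{-1}\sum_{k=1}^{\bar k}\mathbb EF(\hat w_k)\le40\kappa F^*/\bar k$.*

*Proof.* Put $V_k=\mathbb E\min G_k$. Since $\mathbb EG_k(w)=F(w)$ for fixed $w$, we have $0\le V_k\le F^*$.

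(a) All weights $\alpha_i$ of $G_k$ lie in $(0,t]$. Replace $z_i$ by an independent example. This leaves the expected minimum unchanged, so Lemma B.2 gives
$$\mathbb EF(\hat w_k)\le\frac{1+2\kappa\alpha_i}{1-2\kappa\alpha_i}\,\mathbb Ef_i(\hat w_k)\le(1+8\kappa t)\,\mathbb Ef_i(\hat w_k).$$
Average over $i$ with weights $\alpha_i$, and use $V_k\le F^*$.

(b) For $k\le\bar k$, the weight of $f_1$ is at least $1/2$. Thus $f_1(\hat w_k)\le2\min G_k$. Apply Lemma B.2 to $G_{k+1}=G_k+t(f_{k+1}-f_1)$. Since $z_{k+1}$ is independent of $\hat w_k$,
$$\frac t2\,\mathbb EF(\hat w_k)\le V_{k+1}-V_k+3tF^*.$$
Summing over $k\le\bar k$, the right side is at most $F^*+3t\bar kF^*\le\frac52F^*$. Divide by $t\bar k/2$. ∎

The last lemma is the analysis of PAGE (Li et al., 2021), modified so that one component is evaluated at every step.

**Lemma B.4.** *Let $G=\sum_{i=1}^k\alpha_if_i$ be admissible, and put $b=1-\alpha_1$. From any starting point and for any $\varrho\ge2$, the expected value of $G-\min G$ can be reduced by the factor $\varrho$ using*
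$$O\big((\kappa+k+b\kappa\sqrt k)\log\varrho\big)$$
*evaluations in expectation.*

*Proof.* If $b=0$, use gradient descent. Otherwise let $\eta=1/(2L(1+b\sqrt k))$, $v_0=\nabla G(w_0)$ and $w_{j+1}=w_j-\eta v_j$. With probability $1/k$, set $v_{j+1}=\nabla G(w_{j+1})$. In the remaining case, draw $I\in\{2,\dots,k\}$ with probabilities $\alpha_i/b$, and set
$$v_{j+1}=v_j+\alpha_1d_1+b\,d_I,\qquad d_i=\nabla f_i(w_{j+1})-\nabla f_i(w_j).$$
The initialization costs $k$ evaluations, and each step costs at most five in expectation.

Let $e_j=\|v_j-\nabla G(w_j)\|^2$. The increment $\alpha_1d_1+b\,d_I$ is unbiased for $\nabla G(w_{j+1})-\nabla G(w_j)$. Hence, conditionally on the past,
$$\mathbb Ee_{j+1}\le(1-1/k)e_j+b^2L^2\|w_{j+1}-w_j\|^2 .$$
Smoothness gives
$$G(w_{j+1})\le G(w_j)-\frac\eta2\|\nabla G(w_j)\|^2+\frac\eta2e_j-\Big(\frac1{2\eta}-\frac L2\Big)\|w_{j+1}-w_j\|^2 .$$
Our step size satisfies $\eta kb^2L^2\le\frac1{2\eta}-\frac L2$. By the PL inequality, the potential $G(w_j)-\min G+\eta ke_j$ therefore contracts in expectation by the factor $1-\min\{\eta\beta,1/(2k)\}$. Since $e_0=0$, the claim follows. ∎

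*Proof of Theorem 1(b).* Let $w_0$ be the output of step 1 of Algorithm 1. Then $\mathbb E[f_1(w_0)-\min f_1]\le\epsilon$. Lemma B.3(b), with $\bar k=1$ and weight $\lfloor n/(4\kappa)\rfloor/n$, shows that minimizers of $f_1$ have expected risk at most $40\kappa\phi$. By (B.1),
$$\mathbb EF(w_0)\le80\kappa\phi+2\kappa\epsilon=(80m+2\kappa)\epsilon\le3n\epsilon .$$
Also $\mathbb Ef_1(w_0)\le\phi+\epsilon\le3n\epsilon$, and $w_0$ is independent of $z_2,\dots,z_n$. Hence $\mathbb EG_k(w_0)\le3n\epsilon$. Step 3 can therefore use Lemma B.4 with $\varrho=12\kappa n\le3n^2$.

Let $\hat w$ be the minimizer of $G_k$ nearest to the final output.

- If $160m\le\kappa$, Lemma B.3(b) gives $\mathbb EF(\hat w)\le40\kappa\phi/\bar k\le\epsilon/4$. Here $k=O(1+m)$ and $b\le k/(4\kappa)$. So step 3 costs $O((\kappa+m^{3/2})\log n)$.
- If $160m>\kappa$, Lemma B.3(a) gives $\mathbb EF(\hat w)-F^*\le8\kappa t\phi\le\epsilon/4$. Here $k\le n$ and $k=O(m)$. So step 3 costs $O((m+\kappa\sqrt m)\log n)$.

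In both cases the cost of step 3 is $O((\kappa+\Gamma)\log n)$. By (B.1), the expected excess risk is at most $2\cdot\frac\epsilon4+2\kappa\cdot\frac\epsilon{4\kappa}=\epsilon$. ∎

*Proof of Corollary 3.* By Lemma B.3(b) with $\bar k=1$, minimizers of $f_1$ have expected risk zero. The stated number of steps, from the origin with step size $1/L$, gives $\mathbb E[f_1(w)-\min f_1]\le\epsilon/(2\kappa)$. Now apply (B.1). The lower bound is Theorem 1(a) with $\phi=0$. ∎
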